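# LEARNING TO DEFER WITHOUT KNOWING THE RATES OF LEARNING AND FORGETTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student model that trains only on the queries it answers can lose a skill when its router stops assigning that skill. An exposure floor can reverse the loss, but both the dose and the decision to intervene depend on learning and forgetting rates that an accuracy audit does not reveal. We show that, in the exposure model of Anonymous (2026), the router does not need these rates. One continuous, memoryless response drives any number of skills to the globally optimal allocation whenever that allocation is unique, even if a nonconvex cost couples the skills. For almost all rates, convergence is exponential and total regret against a clairvoyant schedule is bounded. For a task with a single threshold, the response keeps queries in proportion to the odds of the student's normalized competence, and no other continuous response works. Existence and uniqueness extend to a skill whose training is purchased separately from serving. The result has an exact boundary: such responses exist for all threshold distributions if and only if routing one skill causes neither transfer to nor interference with another.

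## 1 INTRODUCTION

A learning-to-defer system sends each query to a student or to a more expensive fallback (Madras et al., 2018; Mozannar & Sontag, 2020). Anonymous (2026) shows that a continually trained student can become trapped under greedy routing, because a deferred skill receives no practice and so remains deferred. Their exposure floor releases the skill if its dose exceeds a critical value proportional to the ratio of forgetting to learning.

For example, suppose an audit finds that division accuracy has fallen below the routing bar. If practice would lift it above the bar, the router should give the student enough division queries to recover. Otherwise, every such query is wasted. The audit reads the same in both cases, and no fixed floor is right for both. Can a router that sees only current competence nevertheless reach the right outcome in each?

It can. With competence $x$ and bar $\theta$ rescaled to the student's attainable range, the rule is to keep each query with probability

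$$\rho^*(x)=\min\Big\{1,\ \frac{x/(1-x)}{\theta/(1-\theta)}\Big\}.\tag{1}$$

This rule gives *less* practice to a student who is further behind. Below the bar, competence grows exponentially when full practice would carry it above the bar, and decays exponentially when full practice would leave it below. The student's own dynamics settle whether it is worth training.

**Contributions.** (i) **Optimal routing without rates.** We extend Eq. (1) to many skills with case-level thresholds and shared costs. The response reaches the global optimum of a nonconcave objective and has bounded regret for almost all rates.

(ii) **Uniqueness and separate training access.** For one skill with convex costs, exactly one continuous exposure rule works. This includes the training problem left open by Proposition 4 of Anonymous (2026), which we solve for long-run average utility under their scalar law.

(iii) **An exact boundary.** Any transfer or routing-dependent interference between skills, however weak, rules out such a response for some threshold distributions.

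## 2 RELATED WORK

**Competence under deferral.** We take the model from Anonymous (2026). Their recovery guarantees require the rates or bounds on them, and their uniqueness certificate does not say whether the equilibrium is good. Huang & Vishnoi (2026) find two basins in a model of human skill and AI reliance and study interventions that move the boundary. Singh et al. (2026) and Gan & Gan (2026) optimize skill maintenance for specified learning and decay parameters. We seek a single response that is optimal across those parameters.

**Self-optimizing control.** The closest idea is to act as would be optimal under the parameters for which the present state is optimal. Giordano et al. (2016) and Planqué et al. (2018) use this idea for resource allocation in cells; see also Skogestad (2000). In deferral, the optimum jumps as the rates vary, so many states are optimal for no rates. Those states include the ones from which a skill must be rescued. Our construction covers them and proves global convergence in any dimension. Feedback optimization uses controllers with memory to reach global optima of convex problems (Lawrence et al., 2021; He et al., 2026) or first-order points of nonconvex ones (Häberle et al., 2021).

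**Externality corrections.** Crediting a query for the practice it supplies is a Pigouvian correction. Such corrections yield global convergence under concavity (Sandholm, 2005), but can leave inefficient equilibria under increasing returns. Sturm (2023) addresses that failure for strategic agents. Our use of a concave envelope resembles ironing (Myerson, 1981).

**Analytical tools.** The competence law has the form of the advertising model of Vidale & Wolfe (1957). We use the quadratic transform (Shen & Yu, 2018), Volterra's Lyapunov function (Hofbauer & Sigmund, 1998), and an exact-derivative argument from scalar control (Spence & Starrett, 1975). The link between squared coordinates and multiplicative updates is also known (Amid & Warmuth, 2020).

## 3 ROUTING WHEN THE RATES ARE UNKNOWN

### 3.1 COMPETENCE AND UTILITY

There are $n$ regions. Rescale the accuracy of each as $x_j=(a_j-a_{\min,j})/(a_{\max,j}-a_{\min,j})$, and rescale its bars in the same way. Let $p_j>0$ be its traffic share times its accuracy range, so $\sum_jp_j\le1$. The student answers a fraction $u_j$ of queries and trains on a fraction $v_j$. With learning rate $\kappa_j>0$ and forgetting rate $\mu_j>0$,

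$$\dot x_j=\kappa_j\big[v_j(1-x_j)-m_jx_j\big],\qquad m_j=\mu_j/\kappa_j.\tag{2}$$

Except in Section 5, the student trains only on queries it handles, so Eq. (2) has $v=u$. Utility per unit time is

$$U(x,u)=\sum_jp_ju_jx_j-C(u).$$

If region $j$ has bounded case-level bars with CDF $F_j$, keeping the lowest bars first gives the *threshold cost*

$$C(u)=\sum_jp_j\int_0^{u_j}F_j^{-1}(q)\,dq.$$

Threshold costs are exactly the sums of convex Lipschitz functions of single coordinates that vanish at zero. We also allow any Lipschitz $C$ on $[0,1]^n$, such as a shared congestion charge or a volume discount. A nonempty compact set $\mathcal B\subseteq[0,1]^n$ describes the allocations within budget. By default it is the whole cube.

A constant allocation $u$ leads to competence $X_j(u;m)=u_j/(u_j+m_j)$. Define

$$J(u;m)=U(X(u;m),u),\qquad V(m)=\max_{u\in\mathcal B}J(u;m).$$

Each term $u_j^2/(u_j+m_j)$ is convex, so $J$ can have exponentially many local maxima. Varying the allocation over time gains only a constant.

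**Proposition 1 (Stationary benchmark).** *Every measurable schedule in $\mathcal B$ satisfies $\int_0^TU\,dt\le TV(m)+\sum_jp_j/(2\kappa_j)$.*

### 3.2 RATE-FREE RESPONSES

A *response* is a continuous map $\rho:(0,1)^n\to[0,1]^n$, deployed as $u=\rho(x)$. It may depend on $p$, $C$ and $\mathcal B$, but not on the rates. It *succeeds* at $(\kappa,m)$ if:

- $J(\cdot\,;m)$ has a unique maximizer $u^*$ in $\mathcal B$;
- the state $x^*=X(u^*;m)$ is Lyapunov stable; and
- every trajectory starting in $(0,1)^n$ has $x(t)\to x^*$ and $T^{-1}\int_0^T\|u-u^*\|\,dt\to0$.

A response is *rate-free* if it succeeds for every $\kappa$ and almost every $m$. Its regret $\operatorname{Reg}(T)$ is its utility shortfall on $[0,T]$ against the best schedule in $\mathcal B$, chosen with knowledge of the rates and started from the same state.

## 4 RESULT 1: ONE RESPONSE REACHES THE GLOBAL OPTIMUM

Write $s=x^2$ coordinatewise, and define on $[0,1]^n$

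$$\Psi(s)=\max_{u\in\mathcal B}\Big\{\sum_jp_ju_j\big(2\sqrt{s_j}-s_j\big)-C(u)\Big\}.\tag{3}$$

Let $\hat\Psi$ be the least concave majorant of $\Psi$. Our response is

$$\rho_j^*(x)=\hat m_j(x)\,\frac{x_j}{1-x_j},\qquad \hat m_j(x)=\frac{(\partial_j\hat\Psi)(x^2)}{p_j}.\tag{4}$$

The envelope also attaches a lottery to each state. A *representation* of $s$ consists of finitely many weights $\pi_k>0$ summing to one, points $s^k$, and maximizers $u^k$ of Eq. (3) at $s^k$, such that

$$s=\sum_k\pi_ks^k,\qquad \hat\Psi(s)=\sum_k\pi_k\Psi(s^k).$$

**Theorem 2 (A rate-free response).** *For every Lipschitz $C$ and nonempty compact $\mathcal B$:*

*(a)* Feasibility. *Eq. (4) defines a continuous map from $(0,1)^n$ to $[0,1]^n$.*

*(b)* Global convergence. *This response succeeds at every $(\kappa,m)$ for which the optimal allocation is unique.*

*(c)* Bounded regret. *For almost every $m$, the optimum is unique and the following holds for every $\kappa$ and every initial state in $(0,1)^n$: $x(t)\to x^*$ exponentially, $\int_0^\infty\|u-u^*\|\,dt<\infty$, and $\sup_T\operatorname{Reg}(T)<\infty$.*

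*(d)* A bound uniform in forgetting. *For all rates and all $t>0$, every representation of $x(t)^2$ satisfies*

$$V(m)-\sum_k\pi_kJ(u^k;m)\le\frac1t\sum_j\frac{p_j}{\kappa_j}\Big(\frac12+\log\frac1{x_j(0)}\Big).$$

Under Eq. (4), the dynamics become

$$\dot s_j=2\kappa_js_j(\hat m_j-m_j).\tag{5}$$

This is multiplicative gradient ascent on the concave function $\hat\Psi(s)-\sum_jp_jm_js_j$, whose maximum is $V(m)$. The router supplies the gradient of the first term. Forgetting supplies the gradient of the second, which is why the router never has to know it.

The response may leave $\mathcal B$ while it converges, but part (c) makes its total overrun finite. Part (d) lets an operator commit to an allocation within budget after a single audit at time $t$. That bound also holds at ties, and it involves the skills only through a weighted average.

**Corollary 3 (Squared errors and the odds rule).** *For a threshold cost with $\mathcal B=[0,1]^n$, the response acts separately on each region. For a region with bar distribution $F$, put $\psi(s)=\mathbb E_{\theta\sim F}(2\sqrt s-s-\theta)_+$.*

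*(a) If $\psi$ meets its concave envelope at $x^2$, then $\rho^*(x)=F(1-(1-x)^2)$. On each remaining interval, $\rho^*$ is a constant multiple of $x/(1-x)$.*

*(b) For a single bar $\theta\in(0,1)$, the response is Eq. (1). Below the bar, even with a time-varying forgetting rate,*

$$\frac{d}{dt}\log x=\kappa\,\frac{1-\theta}{\theta}-\mu(t).\tag{6}$$

At the contact points in (a), the router is greedy after *squaring* the student's normalized error. For constant rates, Eq. (6) is positive exactly when the practiced level $1/(1+m)$ exceeds $\theta$. The rollback window of Anonymous (2026) therefore never closes: after any finite interruption, a skill whose practiced level exceeds the restored bar recovers.

**A calculation with fitted rates.** Their division fit has $a_{\min}=0.10$, $a_{\max}=0.56$, $\kappa=3.5$ and $\mu=0.16$. At bar $0.45$, the critical floor is about 14.6%. From accuracy $0.162$, Eq. (1) begins with only 4.9% exposure and, in this model, reaches the bar in about 1.8 rounds.

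**Errors in the response.** Inexact audits perturb the computed keep rates. An operator who can bound that perturbation can add the bound to every keep rate, making the error one-sided. This margin only has to cover the error, whatever the critical dose may be.

**Proposition 4 (One-sided errors).** *For almost every $m$, every $\kappa$ and every initial state in $(0,1)^n$, there is a constant $A$ with the following property. If $0<\epsilon\le1$ and the applied keep rates are measurable with $\rho_j^*(x)\le u_j\le\min\{1,\rho_j^*(x)+\epsilon\}$, then $\limsup_T\operatorname{Reg}(T)/T\le A\sqrt\epsilon$.*

## 5 RESULT 2: FOR ONE SKILL, THE EXPOSURE RULE IS UNIQUE

Take $n=1$ and scale utility so that $p=1$. The operator now chooses $(u,v)$ from a compact convex menu $\mathcal A\subseteq[0,1]^2$ containing $(0,0)$ and $(1,1)$, and earns $ux-C(u,v)$. The cost is continuous and convex. Training an unused student is not free: $C(0,v)>C(0,0)$ whenever $(0,v)\in\mathcal A$ and $v>0$.

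The diagonal menu is handled-only learning, and the full square is independent training access. Let $V(m)$ be the best stationary utility over the menu. Greedy serving at exposure $v$ earns

$$R(x,v)=\max\{ux-C(u,v):(u,v)\in\mathcal A\}.$$

**Theorem 5 (Existence and uniqueness).** *Exactly one continuous rule $\nu:(0,1)\to[0,1]$ has the property that, for almost every $m$, all trajectories under $v=\nu(x)$ converge to an optimal stationary competence. With greedy serving, its utility converges to $V(m)$ for every $\kappa$ and all but countably many $m$. No schedule has long-run average utility above $V(m)$.*

Thus Eq. (1) is the only rate-free response for a single bar. Every other continuous response, including every logistic router with or without a floor, fails on a set of rates of positive measure.

**Training while the fallback answers.** Take independent access, a bar $\theta\in(0,1)$ and a training price $c\ge1/4$, so that $C=\theta u+cv$. The rule is

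$$u=\mathbf 1\{x\ge\theta\},\qquad \nu(x)=\frac{\big(1-\max\{x,\sqrt\theta\}\big)^2}{c}\cdot\frac{x}{1-x}.\tag{7}$$

Except at one value of $m$, the skill either fades or settles above $\sqrt\theta$. Maintaining it just above the bar is never optimal.

## 6 RESULT 3: TRANSFER AND INTERFERENCE MARK THE BOUNDARY

Theorem 2 permits any coupling through costs. We now let skills interact through learning:

$$\dot x_k=\kappa_k\big[(Ku)_k(1-x_k)-m_k\big(1+(Mu)_k\big)x_k\big].\tag{8}$$

The nonnegative matrix $K$ has positive diagonal and describes practice transfer, as in Appendix G.3 of Anonymous (2026). The nonnegative matrix $M$ has zero diagonal and makes forgetting depend on other regions' updates. The router knows both. We take $\mathcal B=[0,1]^n$ and define success using the stationary states of Eq. (8).

**Theorem 6 (Exact boundary).** *Fix $p$, $K$ and $M$. A rate-free response exists for every threshold cost if and only if $K$ is diagonal and $M=0$. In all other cases, there are a threshold cost and a nonempty open set $\Omega$ of rates, on which the optimum is unique, such that every response fails on an open dense subset of $\Omega$.*

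In the construction, the optimal competence vectors fill an open set, so optimality dictates the response throughout that set. One skill then reinforces its own exposure, while the skills it affects provide a correction. If the first skill adapts much faster than the others, the correction arrives too late and the optimum is unstable. Helpful transfer and harmful interference both produce this failure.

## 7 IMPLICATIONS AND SCOPE

**Let exposure follow competence.** A fixed floor keeps spending on skills that cannot reach the bar and can underdose skills that could. The odds rule avoids both errors without fitting either rate.

**Isolation also simplifies routing.** Anonymous (2026) finds that per-skill adapters protect deferred skills. Theorem 6 adds that removing the cross terms in Eq. (8) is exactly what guarantees a rate-free response.

**Scope.** These are theorems about a continuous-time model, and we report no new experiments. The response requires the costs and the competence range. The constants in Theorem 2(c) are not uniform near ties, and at a tie the odds rule can stall below the bar. We do not claim that $\hat\Psi$ is efficiently computable in general, since the stationary problem includes knapsack. Theorem 6 concerns continuous memoryless responses and uses case-level bars, which may lie outside the student's range. It does not exclude routers that estimate the rates from history, or settle coupled learning with one bar per task.

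## 8 CONCLUSION

When skills interact only through costs, current competence is enough to route optimally in the long run. A concave envelope in squared competence gives the response, and for one skill with convex costs it is the only one. Once routing one skill changes how another is learned or forgotten, no such general guarantee is possible.

## A PROOFS FOR SECTIONS 3 AND 4

Write $\langle a,b\rangle=\sum_jp_ja_jb_j$, with norm $\|\cdot\|$. We use two standard facts.

- A concave function with a unique supergradient at each point of an open convex set is $C^1$ there (Rockafellar, 1970, Theorem 25.1 and Corollary 25.5.1).
- A finite convex function on an open convex set has a second-order Taylor expansion at almost every point (Alexandrov's theorem; Evans & Gariepy, 2015, §6.4).

Under any schedule,

$$x_j(0)e^{-\mu_jt}\le x_j(t)\le\max\{x_j(0),1/(1+m_j)\}.$$

Solutions under a response therefore exist for all time and remain in the open cube. Our arguments apply to every solution. Since $u_j=(\dot x_j/\kappa_j+m_jx_j)/(1-x_j)$, there is a constant $A_0$, independent of the schedule, such that

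$$\|u-u^*\|\le A_0\big(\|\dot x\|+\|x-x^*\|\big).\tag{9}$$

### A.1 COMPLETING THE SQUARE

Define

$$L(u,\xi;m)=\sum_jp_j\big[u_j(2\xi_j-\xi_j^2)-m_j\xi_j^2\big]-C(u).$$

For positive $m$,

$$L(u,\xi;m)=J(u;m)-\sum_jp_j(u_j+m_j)\big(\xi_j-X_j(u;m)\big)^2.\tag{10}$$

Maximizing over $u$ and $\xi$ in either order gives

$$V(m)=\max_{s\in[0,1]^n}\{\Psi(s)-\langle m,s\rangle\}.\tag{11}$$

The maximizers are exactly the points $X(u^*;m)^2$ with $u^*$ optimal. In particular, $V$ is convex and nonincreasing in each coordinate.

**Proof of Proposition 1.** By Eq. (2), $U(x,u)=L(u,x;m)-\frac d{dt}\sum_jp_jx_j^2/(2\kappa_j)$. Eq. (10) gives $L\le V(m)$. Integrating proves the claim. □

### A.2 FEASIBILITY

**Proof of Theorem 2(a).** The function $\Psi$ is continuous, so the convex hull of its graph is compact, and $\hat\Psi$ is the upper boundary of that hull. Hence $\hat\Psi$ is bounded and upper semicontinuous, and every point of the cube has a representation.

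Fix $s=x^2$ in the open cube and a representation, and write $x^k=\sqrt{s^k}$. Let $(p_jg_j)_j$ be any supergradient of $\hat\Psi$ at $s$. Since $\Psi$ is nondecreasing, replacing the $j$th coordinate of every $s^k$ by one shows that $\hat\Psi(s+(1-s_j)e_j)\ge\hat\Psi(s)$. Thus $g_j\ge0$.

For every $s'$,

$$\Psi(s')-\langle g,s'\rangle\le\hat\Psi(s)-\langle g,s\rangle.$$

Averaging over $s'=s^k$ gives equality, so equality holds at each $s^k$. Consequently $(u^k,x^k)$ maximizes $L(\cdot,\cdot\,;g)$. In particular, $x_j^k$ maximizes $2u_j^k\xi-(u_j^k+g_j)\xi^2$ over $[0,1]$, which gives

$$g_jx_j^k=u_j^k(1-x_j^k).\tag{12}$$

This identity also holds when $u_j^k=g_j=0$.

For each $j$, choose $k$ with $x_j^k\ge x_j>0$. Eq. (12) determines $g_j$ from the representation, which was fixed before $g$ was chosen. The supergradient is therefore unique, and $\hat\Psi$ is $C^1$ on the open cube. The same choice of $k$ gives

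$$0\le\rho_j^*(x)=g_j\frac{x_j}{1-x_j}=u_j^k\,\frac{1-x_j^k}{x_j^k}\,\frac{x_j}{1-x_j}\le1.\qquad\square$$

### A.3 TWO DECREASING QUANTITIES

Fix a maximizer $s^*$ of Eq. (11), and set

$$G(s)=V(m)-\hat\Psi(s)+\langle m,s\rangle,\qquad D(s)=\sum_j\frac{p_j}{2\kappa_j}\Big(s_j-s_j^*+s_j^*\log\frac{s_j^*}{s_j}\Big),$$

with $0\log0=0$. The affine function $V(m)+\langle m,\cdot\rangle$ majorizes $\Psi$, and hence $\hat\Psi$. So $G$ is convex and nonnegative, with $G(s^*)=0$. Also $D\ge0$, and $D(s)\to0$ if and only if $s\to s^*$.

Since $\partial_jG=-p_j(\hat m_j-m_j)$, Eq. (5) and convexity give

$$\dot G=-2\sum_j\frac{p_j}{\kappa_j}\dot x_j^2,\qquad \dot D=\langle s-s^*,\hat m-m\rangle\le-G.\tag{13}$$

It follows that

$$tG(s(t))\le\int_0^tG\,d\tau\le D(s(0))\le\sum_j\frac{p_j}{\kappa_j}\Big(\frac12+\log\frac1{x_j(0)}\Big).\tag{14}$$

**Proof of Theorem 2(d).** Eq. (10) gives $J(u^k;m)\ge\Psi(s^k)-\langle m,s^k\rangle$. Averaging yields $\sum_k\pi_kJ(u^k;m)\ge V(m)-G(s(t))$. Apply Eq. (14). □

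**Proof of Theorem 2(b).** If $G(s)=0$, every point in a representation of $s$ maximizes Eq. (11). Uniqueness then forces $s=s^*$. Because $G$ is lower semicontinuous on a compact set, Eq. (14) implies $s(t)\to s^*$. Lyapunov stability follows because $D$ is nonincreasing. Finally, Eq. (13) gives $\int_0^\infty\|\dot x\|^2dt<\infty$, so Eq. (9) shows that the time average of $\|u-u^*\|$ tends to zero. □

### A.4 EXPONENTIAL CONVERGENCE

**Lemma 7 (Quadratic growth).** *For almost every $m$, the optimum is unique and there is $c>0$ such that $G(x^2)\ge c\|x-x^*\|^2$ on the cube.*

*Proof.* On each line parallel to a coordinate axis, $V$ is convex and nonincreasing, so its minimizers form a half-line or the empty set. By Fubini's theorem, the left endpoints of these half-lines form a null set. Take $m$ outside this set at which $V$ has a second-order expansion.

Every maximizer in Eq. (11) gives a subgradient $(-p_js_j^*)_j$ of $V$. Hence $s^*$ is unique, and so is $u_j^*=m_jx_j^*/(1-x_j^*)$. Nonnegativity of the function $G$ associated with $m+h$ gives, for all small $h$,

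$$G(s)\ge V(m)-V(m+h)-\langle h,s\rangle.\tag{15}$$

The expansion gives $V(m+h)\le V(m)-\langle h,s^*\rangle+A_1\|h\|^2$ for small $h$. Taking $h=-\eta(s-s^*)$ with a small fixed $\eta>0$ yields $G(s)\ge\frac\eta2\|s-s^*\|^2$. This controls each coordinate with $x_j^*>0$, because $|x_j-x_j^*|\le|s_j-s_j^*|/x_j^*$.

If $x_j^*=0$, then $\partial_jV(m)=0$. So $m$ lies in the half-line of minimizers in direction $j$, and it is not the endpoint. Thus $V(m-\eta e_j)=V(m)$ for small $\eta$, and Eq. (15) gives $G(s)\ge\eta p_jx_j^2$. Combining the coordinates proves the lemma. □

**Proof of Theorem 2(c).** Take $m$ as in Lemma 7. The inequality $\log r\le r-1$ gives

$$D\le\sum_j\frac{p_j}{2\kappa_j}\Big(1+\frac{x_j^*}{x_j}\Big)^2(x_j-x_j^*)^2.$$

By part (b), the ratios $x_j^*/x_j(t)$ are bounded. Hence $D\le A_2G$ along the trajectory, and Eq. (13) makes $D$ decay exponentially.

Eq. (13) also gives $G(s(t+1))\le D(s(t))$. Therefore $G$ and $\|x-x^*\|$ decay exponentially. By Eq. (13) and Cauchy–Schwarz, $\int_t^{t+1}\|\dot x\|\,d\tau\le A_3\sqrt{G(s(t))}$, so $\|\dot x\|$ is integrable. Eq. (9) then makes $\|u-u^*\|$ integrable.

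Since $U$ is Lipschitz and $U(x^*,u^*)=V(m)$, the response earns at least $TV(m)-O(1)$. Proposition 1 completes the proof. □

### A.5 EXPLICIT RESPONSES AND ERRORS

**Proof of Corollary 3.** Here $\Psi(s)=\sum_jp_j\psi_j(s_j)$. Taking products of representations shows that its envelope is the sum of the separate envelopes.

At a contact point, use the one-point representation with maximizer $u=F(2x-x^2)$. Eq. (12) gives $\rho^*(x)=u$. On each remaining interval the envelope is affine, so $\hat m$ is constant.

For a single bar, the tangent from the origin to $2\sqrt s-s-\theta$ touches at $s=\theta^2$ and has slope $(1-\theta)/\theta$. The envelope follows this tangent up to $\theta^2$ and equals $\psi$ afterwards. This gives Eq. (1), and substitution in Eq. (2) gives Eq. (6). □

**Proof of Proposition 4.** Take $m$ as in Lemma 7 and write $u=\rho^*(x)+d$, with $0\le d_j\le\epsilon$. Now $\dot x_j/\kappa_j=x_j(\hat m_j-m_j)+d_j(1-x_j)$. Repeating the calculation in Eq. (13),

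$$\dot D\le-G+\sum_jp_j(s_j-s_j^*)\,d_j\frac{1-x_j}{x_j}\le-G+\frac\epsilon4,$$

$$\dot G=-2\sum_jp_j\Big(\frac{\dot x_j}{\kappa_j}-d_j(1-x_j)\Big)\dot x_j\le-\sum_j\frac{p_j}{\kappa_j}\dot x_j^2+\epsilon^2\sum_jp_j\kappa_j.$$

Integrating and using Lemma 7, the long-run averages of $\|x-x^*\|^2$ and $\|\dot x\|^2$ are $O(\epsilon)$. By Cauchy–Schwarz and Eq. (9), those of $\|x-x^*\|$ and $\|u-u^*\|$ are $O(\sqrt\epsilon)$. The Lipschitz property of $U$ and Proposition 1 give the result. □

## B PROOFS FOR SECTION 5

The function $R$ is concave and upper semicontinuous in $v\in[0,1]$, hence continuous in $v$. It is 1-Lipschitz in $x$, so it is jointly continuous.

**Lemma 8 (Optimal competence falls with forgetting).** *Let $(u,v)$ and $(u',v')$ be optimal stationary actions for $m<m'$, with competences $x$ and $x'$. If $x'>0$, then $x>x'$.*

*Proof.* An optimal action with positive exposure has positive assignment, since otherwise $(0,0)$ is better. Thus $u'>0$, and using $(u',v')$ at $m$ shows that $V(m)>V(m')$. The value of an action with zero exposure does not depend on $m$. Hence $v>0$, and so $u>0$.

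Suppose that $x\le x'$. Then $v'>v$, and $y=v'/(v'+m)$ exceeds $x'$. Put $\ell(\xi)=u'\xi-C(u',v')$. Optimality at $m$ gives $\ell(y)\le V(m)$.

Next move from $(u,v)$ toward $(u',v')$ at rate ratio $m$, bounding the cost by its chord. The resulting lower bound on stationary utility starts at $V(m)$, so its initial derivative is nonpositive. That is,

$$\ell(x)\le V(m)-\frac{um(v'-v)}{(v+m)^2}.$$

Now $x'=\alpha x+(1-\alpha)y$, where

$$\alpha=\frac{y-x'}{y-x}=\frac{x'(m'-m)(v+m)}{m(v'-v)}\in(0,1].$$

Since $\ell$ is affine,

$$V(m')=\ell(x')\le V(m)-\frac{u(m'-m)}{v+m}\,x'.$$

Using $(u,v)$ at $m'$ gives

$$V(m')\ge V(m)-\frac{u(m'-m)}{v+m}\cdot\frac{v}{v+m'}.$$

Together these imply $x'\le v/(v+m')<x$, a contradiction. □

**Proof of Theorem 5.** *Existence.* Select an optimal competence $x^*(m)$ for each $m$. By Lemma 8, it is nonincreasing and strictly decreasing where positive. It is continuous outside a countable set. At a continuity point, the lemma also shows that the optimal competence is unique.

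For $x\in(0,1)$, with $\sup\emptyset=0$, define

$$\hat m(x)=\sup\{m>0:x^*(m)>x\},\qquad \nu(x)=\hat m(x)\frac{x}{1-x}.$$

Since $x^*(m)\le1/(1+m)$, we have $\nu\le1$. Strict monotonicity gives

$$m<\hat m(x)\ \Rightarrow\ x^*(m)>x,\qquad m>\hat m(x)\ \Rightarrow\ x^*(m)<x.\tag{16}$$

Each conclusion persists when $x$ is replaced by a nearby $x'$, and then implies $\hat m(x')\ge m$ or $\hat m(x')\le m$, respectively. Thus $\hat m$ is continuous.

Let $m$ be a continuity point of $x^*$. If $x<x^*(m)$, the inequality persists for slightly larger $m$, so $\hat m(x)>m$. Likewise, $x>x^*(m)$ implies $\hat m(x)<m$. Every solution of $\dot x=\kappa x(\hat m(x)-m)$ therefore converges to $x^*(m)$.

Put $\bar v(x)=mx/(1-x)$. Exposure converges to $\bar v(x^*)$. This follows from $\hat m(x^*)=m$ if $x^*>0$, and from $0\le\nu\le\bar v$ if $x^*=0$. Utility thus converges to $R(x^*,\bar v(x^*))=V(m)$.

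*Uniqueness.* Let $\tilde\nu$ have the stated property, and put $\tilde m(x)=\tilde\nu(x)(1-x)/x$. For a dense set of $m$, the optimal competence is unique and all solutions of $\dot x=\kappa x(\tilde m(x)-m)$ converge to it. For such $m$, the drift must be positive below $x^*(m)$ and negative above it. By Eq. (16), $m<\hat m(x)$ implies $m<\tilde m(x)$, and $m>\hat m(x)$ implies $m>\tilde m(x)$. Density gives $\tilde m=\hat m$.

*Optimality among schedules.* For $v\in\mathbb R$, set

$$R_\epsilon(x,v)=\max_{w\in[0,1]}\{R(x,w)-(v-w)^2/\epsilon\}.$$

The maximizer is unique and continuous in $(x,v)$. Hence $R_\epsilon$ is concave in $v$, with a jointly continuous derivative $\partial_vR_\epsilon$. On $[0,1]^2$, it decreases uniformly to $R$ as $\epsilon\downarrow0$.

Along any schedule, $v-\bar v(x)=\dot x/[\kappa(1-x)]$. Concavity gives

$$R(x,v)\le R_\epsilon(x,\bar v(x))+\frac{\partial_vR_\epsilon(x,\bar v(x))}{\kappa(1-x)}\,\dot x.$$

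The last term is the time derivative of a function of $x$. Its integral is bounded because $x$ stays away from one. Also $\limsup_t\bar v(x(t))\le1$. Long-run average utility is therefore at most $\max_{x:\bar v(x)\le1}R_\epsilon(x,\bar v(x))$, which tends to $V(m)$. □

**Derivation of Eq. (7).** Stationary utility with $u=1$ is $x-\theta-cmx/(1-x)$. If $cm\ge1$, it is always negative. Otherwise it is maximized at $x=1-\sqrt{cm}$, with exposure $x(1-x)/c\le1$ and value $x^2-\theta$. Full deferral without training earns zero. Thus $x^*(m)=1-\sqrt{cm}$ for $m<(1-\sqrt\theta)^2/c$, and $x^*(m)=0$ above that value. Inverting gives Eq. (7).

## C PROOF FOR SECTION 6

**Proof of Theorem 6.** If $K$ is diagonal and $M=0$, absorb its entries into the rates and apply Theorem 2. Otherwise, choose $i\ne j$ with $K_{ij}+M_{ij}>0$. Write

$$v=Ku,\qquad w=\mathbf 1+Mu,\qquad X_k=\frac{v_k}{v_k+m_kw_k},\qquad \gamma_k=\frac{K_{kj}}{v_k}-\frac{M_{kj}}{w_k}.$$

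Each $X_k$ is smooth on the closed cube. On the open cube, $\partial X_k/\partial u_j=X_k(1-X_k)\gamma_k$ and $\gamma_j>0$.

*Step 1: a base point.* Choose $u^0\in(0,1)^n$ with $\gamma_i\ne0$. This is automatic if $K_{ij}=0$. If $K_{ij}>0$, it is possible because $\gamma_i$ is strictly decreasing in $u_i$.

For $0<\eta<1/2$, set $x_j^0=1/2$ and $x_k^0=1-\eta$ for $k\ne j$. Choose $m^0$ so that $X(u^0;m^0)=x^0$. Let $u(q)$ be $u^0$ with its $j$th coordinate replaced by $q$, and put $q^0=u_j^0$.

The gross stationary utility $f(q;m)=\sum_kp_ku_k(q)X_k(u(q);m)$ has derivative $f'=W(X,q)$, where

$$W(x,q)=p_jx_j+\sum_kp_ku_k(q)\,\gamma_k(u(q))\,x_k(1-x_k).$$

The function $W$ does not involve the rates. At the base point, define $b_k=\partial_{x_k}W\cdot\partial_qX_k$. Then

$$b_j=\frac{p_j\gamma_j}{4}>0,\qquad b_k=-p_ku_k^0\gamma_k^2\,\eta(1-\eta)(1-2\eta)\quad(k\ne j).$$

So $\beta=-\sum_{k\ne j}b_k$ is positive and $O(\eta)$. Because $q\gamma_j=K_{jj}q/v_j$ is nondecreasing in $q$, we have $\partial_qW\ge-O(\eta)$ at the base point. Fix $\eta$ so small that

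$$\beta<b_j,\qquad f''(q^0;m^0)=\partial_qW+b_j-\beta>0.$$

*Step 2: the cost.* Define $C_j$ by

$$C_j(0)=0,\qquad C_j'(q^0)=f'(q^0;m^0),\qquad C_j''(q)=\max\{f''(q;m^0),0\}+\beta/2.$$

For $k\ne j$, set $C_k(u_k)=\Lambda(|u_k-u_k^0|-u_k^0)$. Here $\Lambda$ exceeds the absolute value of every partial derivative of $\sum_lp_lu_lX_l$ in $u$, over the cube and over $m$ in a compact neighborhood of $m^0$. The sum $C=\sum_kC_k$ is a threshold cost.

For $m$ near $m^0$, the choice of $\Lambda$ forces $u_k^*=u_k^0$ for $k\ne j$. Also $f(\cdot\,;m)-C_j$ is strictly concave on $[0,1]$. The optimum is therefore a unique point $u(q^*(m))$, where $q^*$ is continuous and $q^*(m^0)=q^0$.

*Step 3: the optimal allocation as a function of competence.* At the base point,

$$\Delta:=C_j''-\partial_qW=b_j-\beta/2\in(0,b_j).$$

The implicit function theorem solves $W(x,q)=C_j'(q)$ locally by a smooth function $q=Q(x)$, with $\partial_kQ(x^0)=\partial_{x_k}W/\Delta$. For $m$ near $m^0$, the first-order condition gives $q^*(m)=Q(x^*(m))$.

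Thus $x^*(m)$ determines $u^*$. It then determines $m$ through $m_k=v_k(1-x_k^*)/(w_kx_k^*)$. The continuous map $m\mapsto x^*(m)$ is therefore injective near $m^0$, and it is open by invariance of domain.

*Step 4: instability.* Under $u=u(Q(x))$, Eq. (8) reads

$$\dot x_k=r_k\big[X_k(u(Q(x));m)-x_k\big],\qquad r_k=\kappa_k(v_k+m_kw_k).$$

At the base point, its Jacobian has trace $\sum_kr_k(b_k/\Delta-1)$. Since $b_j/\Delta>1$, the trace is positive when $\kappa_j$ is large enough relative to the other learning rates. Fix such a vector $\kappa^0$.

By continuity, the trace at $x^*(m)$ is positive throughout a small open neighborhood $\Omega$ of $(\kappa^0,m^0)$. Some eigenvalue then has positive real part, so $x^*(m)$ is unstable under $u(Q(\cdot))$ for all rates in $\Omega$.

*Step 5: every response fails.* Suppose a response $\rho$ succeeds on a dense subset of a nonempty open set $\Omega'\subseteq\Omega$. At each successful pair of rates, $x^*(m)$ is interior and $u(t)\to\rho(x^*(m))$. Success then requires

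$$\rho(x^*(m))=u^*=u(Q(x^*(m))).$$

By continuity, $\rho=u(Q(\cdot))$ on the set $\{x^*(m):(\kappa,m)\in\Omega'\}$, which is open by Step 3. Step 4 makes the optimum unstable at every point of $\Omega'$, a contradiction. The rates at which $\rho$ succeeds are therefore nowhere dense in $\Omega$, and $\rho$ is not rate-free. □
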